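\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\step}[1]{\medskip\noindent{\sc #1}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\la{\langle}
\def\ra{\rangle}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large Write-Back Subsampling: $s$ Sequential Reads per Subsample Match Random Addressing for Every Statistic up to the Variance Factor $(s+1)/(s-1)$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
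Sequential addressing subsampling reads each subsample of size $n$ as one run of a shuffled file of $N$ records. It is fast, but for nonlinear statistics its Monte Carlo error can stop decreasing after about $N/n$ subsamples. We remove this barrier by writing each subsample back to the hard drive. The resulting write-back addressing subsampling (WAS) method reads $s\ge2$ runs and writes one run per subsample, and each subsample is an exact Poisson sample. For every dataset, every statistic and every number of subsamples, the variance of the subsample average is at most $(s+1)/(s-1)$ times that under independent subsampling. This factor is asymptotically optimal among data-independent samplers that start from $O(N)$ lines, form each Poisson or simple random sample from $s$ runs, and write it back at most once. Without writing, such samplers attain no bounded factor. For $s\ge3$, an expander schedule and large $N/n$, small deviations of bounded statistics obey Gaussian tail bounds with asymptotically the same factor, uniformly in the number of subsamples. Asymptotic normality then holds for all statistics with bounded kurtosis.
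\end{abstract}

\csection{INTRODUCTION}

Many procedures for massive data evaluate a statistic on a large number of subsamples and average the results. Examples are subsampling distributions (Politis and Romano, 1994), subbagging (B\"uhlmann and Yu, 2002), stability selection (Meinshausen and B\"uhlmann, 2010) and the bag of little bootstraps (Kleiner et al., 2014). When the $N$ records do not fit in memory, the subsamples must be fetched from a hard drive. Random addressing subsampling (RAS) then pays about $n$ addressings for each subsample of size $n$. Pan et al.\ (2021) found that this cost can far exceed the computing time. They proposed sequential addressing subsampling (SAS), which shuffles the file once and then reads $n$ consecutive lines from a random position. They showed that SAS is as accurate as RAS, to first order, for smooth functions of the sample mean. More complicated statistics, including those used for variable selection, were left open.

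For general statistics there is an obstacle. Neighbors in the shuffled file remain neighbors forever, so their interactions are never averaged out. To see its size, take normal data with $N=10^9$ and $n=10^7$, and estimate the variance of a subsample mean from $B=10^4$ subsamples. Under RAS the relative error is about $(2/B)^{1/2}=1.4\%$. Under SAS the estimator is a form of overlapping batch means (Meketon and Schmeiser, 1984). Its relative error does not fall below about $\{4n/(3N)\}^{1/2}=11.5\%$, however large $B$ is.

The known remedies are expensive or specialized. Vogel et al.\ (2019) reduce the variance of U-statistics by repartitioning the data independently between rounds, which requires a full shuffle each time. Hu et al.\ (2014) generate exactly independent samples in external memory, and show that the logarithmic factor of external sorting is then unavoidable in their model. Politis (2021) uses non-random blocks of the stored sequence. Livne et al.\ (2023) read a few blocks, mix them and write them back as a preparation for stochastic gradient descent. Their operation is close to ours, but their analysis concerns block averages of gradients. It is therefore natural to ask whether a bounded number of addressings per subsample can give the accuracy of RAS for all statistics and all $B$.

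We answer this question with a {\it write-back addressing subsampling} (WAS) method. After a subsample has been used, it is split at random into $s$ pieces and written back. Each later subsample joins $s$ pieces from $s$ different earlier subsamples. The file is thus refreshed by the sampling itself. With $s=5$, the relative error in the example is at most about $1.7\%$, at six addressings per subsample instead of $10^7$.

Our results are of three kinds. First, with a suitable schedule for joining the pieces, the variance under WAS is at most $(s+1)/(s-1)$ times that under RAS. No condition is placed on the data, the statistic or $B$. Second, this constant is the exact price of reading $s$ runs, within the class of samplers defined in Section 3.5. Read-only samplers in that class need a number of addressings per subsample that grows linearly in $nB/N$ to keep the factor bounded. Third, for $s\ge3$ and large $N/n$, we determine the moment generating function near zero for every bounded statistic. This yields Gaussian tail bounds, asymptotic normality and an automatic, conservative standard error for the Monte Carlo error.

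The third part is the most delicate. The layouts of the file form a Markov chain. Hoeffding inequalities for Markov chains (Le\'on and Perron, 2004; Fan et al., 2021) count a whole pass over the file as one observation, and so lose a factor $N/n$ in the exponent. We use their operator factorization for a single record only, and derive a H\"older-type inequality that extends to $N$ records without loss. The extension is the tensorization argument familiar from hypercontractivity (Ahlswede and G\'acs, 1976). The principle that a spectral gap suffices for functions with small differences is due to Bobkov and Ledoux (1997).

Section 2 describes the method and Section 3 states the theory. Section 4 discusses limitations. The proofs are collected in the appendix.

\csection{WRITE-BACK ADDRESSING SUBSAMPLING}

\csubsection{The Algorithm}

Fix integers $2\le s\le K$ and let $n=N/K$. A {\it Poisson sample} is a subset of $\{1,\ldots,N\}$ that contains each record independently with probability $1/K$. Its expected size is $n$. By RAS we mean a sequence of independent Poisson samples. Samples of fixed size are treated in Remark 3.

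WAS works in rounds, and in each round the records are divided among $K$ buckets. Call a $K\times K$ matrix {\it admissible} if each row and each column has exactly $s$ nonzero entries, all equal to $1/s$. A {\it schedule} is a sequence $P_1,\ldots,P_T$ of admissible matrices, where $T=\lceil B/K\rceil$. Bucket $y$ of round $t+1$ is a {\it child} of bucket $x$ of round $t$ if $P_t(x,y)>0$. Algorithm 1 gives the details. Its random splitting step is that of the shuffle of Rao (1961) and Sandelius (1962).

\begin{algorithm}[ht]
\caption{Write-back addressing subsampling}
\begin{algorithmic}
\STATE \textbf{Input}: a uniformly shuffled file; a schedule; the number $B$.
\STATE Cut the file into $K$ consecutive pieces with Multinomial$(N;1/K,\ldots,1/K)$ lengths. These are the buckets of round 1.
\FOR{$b=1,\ldots,B$, where $b=(t-1)K+x$ with $1\le x\le K$}
\STATE Read bucket $x$ of round $t$, which occupies one run if $t=1$ and $s$ runs otherwise. Deliver its records as the subsample $S_b$;
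\STATE Assign each record of $S_b$ independently to a uniformly chosen child;
\STATE Group the records by child in memory, and write them as one segment.
\ENDFOR
\STATE \textbf{Output}: subsamples $S_1,\ldots,S_B$.
\end{algorithmic}
\end{algorithm}

\noindent{\bf Remark 1.} The preparation is the single shuffle that SAS also needs. Each subsample then costs at most $s+1$ addressings and $2|S_b|$ line transfers. The memory holds one subsample and the drive holds at most $2N$ lines. Each round also uses a table of $O(sK)$ addresses. For fixed $s$ the table is much smaller than a subsample if $\sqrt N=o(n)$, as Pan et al.\ (2021) assume for general statistics. Otherwise it can be kept on the drive, at $O(s)$ further addressings per subsample.

\csubsection{The Schedule}

Under Algorithm 1, the records follow independent Markov chains on $\{1,\ldots,K\}$ with uniform initial law and transition matrices $P_t$. The uniform law is preserved, so every $S_b$ is exactly a Poisson sample. Let $\rho_{bb'}$ be the correlation between $I(i\in S_b)$ and $I(i\in S_{b'})$, which does not depend on $i$. Define
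\[
\kappa=\frac1B\sum_{b=1}^B\sum_{b'=1}^B\rho_{bb'}^2\ge1,\qquad \kappa_s=\frac{s+1}{s-1}.
\]
Let $J$ be the $K\times K$ matrix with all entries $1/K$, and let $\|\cdot\|$ be the spectral norm. We use two conditions, which involve only the schedule.
\begin{itemize}
\item[(C1)] $\kappa\le\kappa_s$.
\item[(C2)] $\|P_t-J\|\le\lambda$ for all $t$, where $0<\lambda<1$ is a constant.
\end{itemize}

\begin{lemma}
Let $P$ be admissible, and obtain each $P_t$ by applying independent uniform permutations to the rows and to the columns of $P$. Then $E(\kappa)\le\kappa_s$. Hence a schedule satisfying (C1) exists for all $2\le s\le K$ and all $B$. If $s\ge3$, and $K$ is even and exceeds a constant depending on $s$, it can be chosen to satisfy also (C2) with $\lambda=(2\sqrt{s-1}+0.1)/s$.
\end{lemma}
\noindent Lemma 1 is proved in Appendix A. From now on the schedule is fixed.

\csection{THEORETICAL RESULTS}

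\csubsection{Notations}

Let $X_1,\ldots,X_N$ be the data, of any type. Write $P^*$, $E^*$ and $\var^*$ for probability, expectation and variance given the data. A statistic is then an arbitrary real function $h$ of a subset of $\{1,\ldots,N\}$. It may be a regression coefficient, the prediction of a tree, or the indicator that a variable is selected. With $S$ a Poisson sample, define
\[
\theta_N=E^*h(S),\qquad v=\var^*h(S),\qquad \hat\theta_B=\frac1B\sum_{b=1}^Bh(S_b).
\]
Thus $\theta_N$ is the value that RAS would return with infinitely many subsamples. With $B$ subsamples, the variance under RAS is $v/B$.

\csubsection{The Variance}

\begin{theorem}
Assume (C1). For every dataset, every statistic $h$ and every $B$, WAS satisfies $E^*(\hat\theta_B)=\theta_N$ and
\begin{equation}\label{eq:var}
\var^*(\hat\theta_B)\le\frac{s+1}{s-1}\cdot\frac vB .
\end{equation}
\end{theorem}
\noindent Theorem 1 is proved in Appendix B. The factor equals $3$, $1.5$ and $1.1$ for $s=2$, $5$ and $21$, whatever $N$ and $n$ are. The bound also holds when the schedule is drawn at random as in Lemma 1. For random data, $\var(\hat\theta_B)=\var(\theta_N)+E\{\var^*(\hat\theta_B)\}$, and the first term is the same for WAS and RAS. Hence the total variance is also at most $\kappa_s$ times that of RAS.

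\csubsection{The Tail Probabilities}

Feature screening and distribution estimation involve many statistics at once, and therefore need exponential bounds. We begin with a finite sample comparison.

\begin{theorem}
Assume (C2). Let $\ell>0$ and $p\ge1$ satisfy $\lambda e^{2\ell}<1$ and
\begin{equation}\label{eq:p}
p\Big(1-\frac{e^{p\ell}}K\Big)\ge\frac{1+\lambda e^{2\ell}}{1-\lambda e^{2\ell}} .
\end{equation}
Let $f_1,\ldots,f_B$ be statistics that change by at most $\ell$ when one record is added or removed. Then WAS satisfies
\[
E^*\exp\Big\{\sum_{b=1}^Bf_b(S_b)\Big\}\le\prod_{b=1}^B\Big\{E^*e^{pf_b(S)}\Big\}^{1/p}.
\]
\end{theorem}
\noindent Theorem 2 is proved in Appendix C. For $0\le h\le1$, take $f_b=z(h-\theta_N)/p$ and apply Markov's inequality. This gives
\begin{equation}\label{eq:chernoff}
P^*(\hat\theta_B-\theta_N\ge x)\le\exp\Big[-\frac Bp\sup_{0\le z\le p\ell}\Big\{zx-\log E^*e^{z\{h(S)-\theta_N\}}\Big\}\Big].
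\end{equation}
Over the stated range of $z$, this is the Chernoff bound for $B/p$ independent subsamples. For fixed $\ell$, large $s$ and large even $K$, Lemma 1 allows $p=1+O(s^{-1/2})$.

\noindent{\bf Remark 2.} Some restriction on $\ell$ is necessary. Let $B=KT$. Take $f_b(S)=\ell I(1\in S)$ for the $T$ buckets along one possible path of a record, and $f_b=0$ otherwise. The logarithm of the left side in Theorem 2 is at least $T(\ell-\log s)-\log K$. That of the right side is at most $Te^{p\ell}/(pK)$. If $\ell>\log s$, no $p$ works for all $K$ and $T$.

\noindent{\bf Remark 3.} Samples of a fixed size $n_0\le n-3\sqrt{n\log n}$, drawn with replacement, are obtained as follows. If $|S_b|\ge n_0$, generate the pattern of ties among $n_0$ uniform draws from $\{1,\ldots,N\}$. Fill its distinct values with distinct records chosen at random from $S_b$. Otherwise use random addressing, which happens with probability at most $n^{-4}$. The resulting samples $S_b'$ have exactly the required law, and are independent given $S_1,\ldots,S_B$. The bounds (\ref{eq:var}) and (\ref{eq:chernoff}) hold for them as well. For the first, apply Theorem 1 to $E^*\{h(S_b')|S_b\}$ and add the conditional variances. For the second, apply Theorem 2 to $\log E^*\{e^{zh(S_b')/p}|S_b\}$ and use Jensen's inequality.

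\medskip
For small deviations, the next theorem replaces $p$ by the constant of Theorem 1.

\begin{theorem}
Assume (C2) and let $\epsilon>0$. There are $z_0>0$ and $K_0$, depending only on $(\epsilon,s,\lambda)$, with the following property. For all $K\ge K_0$, all $N$ and $B$, all statistics $0\le h\le1$ and all $|z|\le z_0$, WAS satisfies
\begin{equation}\label{eq:mgf}
\Big|\log E^*e^{zB(\hat\theta_B-\theta_N)}-\frac{z^2B^2}2\var^*(\hat\theta_B)\Big|\le\frac{\epsilon z^2B}2 .
\end{equation}
If (C1) also holds, then for $0<x\le\epsilon z_0$,
\begin{equation}\label{eq:tail}
P^*\big(|\hat\theta_B-\theta_N|\ge x\big)\le2\exp\Big\{-\frac{Bx^2}{2(\kappa_sv+\epsilon)}\Big\}.
\end{equation}
\end{theorem}
\noindent Theorem 3 is proved in Appendix D. The range of $x$ does not shrink with $B$, so (\ref{eq:tail}) covers error probabilities that are exponentially small in $B$. The statistic need not be smooth or approximately linear.

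\csubsection{Automatic Inference}

To assess the Monte Carlo error from the subsample estimates alone, define
\[
\widehat{\mathrm{SE}}^2=\frac{\kappa_s}{B(B-1)}\sum_{b=1}^B\big\{h(S_b)-\hat\theta_B\big\}^2 .
\]
In the next theorem, $N$, the data and the statistic may all vary along the sequence.

\begin{theorem}
Assume (C1) and (C2) with fixed $s$ and $\lambda$, and let $K\to\infty$ and $B\to\infty$. Suppose that $v>0$ and $E^*\{h(S)-\theta_N\}^4\le\gamma v^2$ for a constant $\gamma$. If $B\var^*(\hat\theta_B)/v\to\omega^2$, then under $P^*$,
\[
(B/v)^{1/2}(\hat\theta_B-\theta_N)\to_dN(0,\omega^2).
\]
Whether or not that limit exists, $B\,\widehat{\mathrm{SE}}^2/v\to_p\kappa_s$. Moreover, for $0<\alpha<1$,
\[
\liminf P^*\big\{|\hat\theta_B-\theta_N|\le\Phi^{-1}(1-\alpha/2)\,\widehat{\mathrm{SE}}\big\}\ge1-\alpha ,
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}
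\noindent Theorem 4 is proved in Appendix E. It requires no relation between $B$ and $K$, or between $n$ and $\sqrt N$. The interval is for $\theta_N$. The error of $\theta_N$ as an estimator of a population parameter does not depend on the sampler.

\csubsection{The Lower Bounds}

An {\it $s$-run sampler} starts from a prepared file of $L$ lines. Each line is a copy of a record, and the order and the repetitions are arbitrary. This file is the first segment on the drive. At step $b$ the sampler reads at most $s$ runs, a run being a set of consecutive lines within one segment. The lines read must hold distinct records, and these records form $S_b$. The sampler may then write the records of $S_b$, once each and in any order, as a new segment. Segments may be reread any number of times.

All choices, including the prepared file, may be random and mutually dependent, but they are independent of the data values. Every $S_b$ must have the same law, which is that of either a Poisson sample or a simple random sample of size $n$. We define $\theta_N$ and $v$ under this law, and keep $K=N/n$. SAS with a uniformly chosen starting line is a 1-run sampler that never writes. WAS is an $s$-run sampler. Both have $L=N$.

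Let the $X_i$ be independent with mean 0 and variance 1, and consider
\[
h(S)=\sum_{i,j\in S,\ i<j}X_iX_j,\qquad \mathcal R=\frac{E(\hat\theta_B-\theta_N)^2}{E(v)/B}.
\]
Up to scaling, $h$ is the off-diagonal part of a squared subsample mean, as used in estimating a standard error. The ratio $\mathcal R$ equals 1 for independent subsamples.

\begin{theorem}
(a) Fix $s\ge2$. Suppose that $n\to\infty$, $\log B\le n$, $L=o(nB)$ and $B=o(K^2)$. Then every sequence of $s$-run samplers satisfies
\[
\liminf\mathcal R\ge\frac{s+1}{s-1}.
\]
(b) Suppose that $1\le s\le n/6$ and $72sL\le NK$. Then for every $B$, every $s$-run sampler that never writes satisfies $\mathcal R\ge nB/(72sL)$.
\end{theorem}
\noindent Theorem 5 is proved in Appendix F. For $L=O(N)$ and $\log B\le n$, part (a) covers the range $K\ll B\ll K^2$. Together with Theorem 1, it identifies $(s+1)/(s-1)$ as the smallest factor that $s$-run samplers can guarantee. By part (b), a read-only sampler is worth at most $72sL/n$ independent subsamples for this statistic, however long it runs.

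\csection{CONCLUSION}

Writing subsamples back lets sequential addressing replace random addressing for arbitrary statistics. With $s$ reads per subsample the variance grows by at most $(s+1)/(s-1)$, and this is optimal among $s$-run samplers. With an expander schedule and large $N/n$, Gaussian tail bounds for bounded statistics and conservative automatic inference are retained.

Several questions remain. First, the lower bounds concern plain averages. They exclude samplers that read more than they deliver, keep records in memory between subsamples, or inspect the data values. Second, the statistic is fixed in advance, so iterative algorithms that adapt to earlier subsamples are not covered. Third, we have counted addressings and line transfers, and report no timing experiments. The practical gain will depend on the cost of writing to a given device.

\csection{APPENDIX}
\renewcommand{\theequation}{A.\arabic{equation}}
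\setcounter{equation}{0}

In Appendices B to E the data are fixed, and we drop the stars from $E^*$ and $\var^*$.

\scsubsection{Appendix A. Proof of Lemma 1}

Distinct buckets of the same round have $\rho_{bb'}=-1/(K-1)$. If $b$ is bucket $x$ of round $t$ and $b'$ is bucket $y$ of round $t+k$ with $k\ge1$, then
\[
\rho_{bb'}=\frac K{K-1}M(x,y),\qquad M=P_t\cdots P_{t+k-1}-J=\prod_{u=t}^{t+k-1}(P_u-J).
\]
Let $\Pi$ be a uniform permutation matrix. If $C$ has zero row and column sums, then $E(\Pi C\Pi^\top)=\mathrm{tr}(C)(I-J)/(K-1)$. Hence, for $M_1$ and $M_2$ with zero row and column sums, the Frobenius norm satisfies
\[
E\|M_1\Pi M_2\|_F^2=\|M_1\|_F^2\|M_2\|_F^2/(K-1).
\]
Since $\|P-J\|_F^2=K/s-1$, induction gives $E\|M\|_F^2=(K-1)g^k$ with $g=(K/s-1)/(K-1)$. All entries of $M$ have the same law, so $E\rho_{bb'}^2=g^k/(K-1)$. Each $b$ has at most $2K$ partners at lag $k$. Therefore
\[
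E(\kappa)\le1+\frac1{K-1}+\frac{2K}{K-1}\cdot\frac g{1-g}=\frac{K(s+1)-2s}{(K-1)(s-1)}\le\kappa_s .
\]

For (C2) we use Friedman's theorem (Friedman, 2008; Bordenave, 2020). Fix $s\ge3$ and let $K\to\infty$ with $sK$ even. With probability tending to one, all adjacency eigenvalues of a uniform simple $s$-regular graph on $K$ vertices, other than the largest, are at most $2\sqrt{s-1}+0.1$ in absolute value. Let $sP$ be the adjacency matrix of such a graph. Permuting rows and columns does not change $\|P-J\|$, and the lemma follows. \qed

\scsubsection{Appendix B. Proof of Theorem 1}

As for incomplete U-statistics (Blom, 1976), we express the variance through overlaps. For $A\subset\{1,\ldots,N\}$ let
\[
\chi_A(S)=\prod_{i\in A}\frac{KI(i\in S)-1}{\sqrt{K-1}} .
\]
These functions form an orthonormal basis under Poisson sampling. Write $h=\sum_Ac_A\chi_A$ and $v_j=\sum_{|A|=j}c_A^2$, so that $v=\sum_{j\ge1}v_j$. The records move independently, and hence $E\{\chi_A(S_b)\chi_{A'}(S_{b'})\}=I(A=A')\rho_{bb'}^{|A|}$. Thus $E\hat\theta_B=\theta_N$ and
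\[
B^2\var(\hat\theta_B)=\sum_{j\ge1}v_j\sum_{b,b'}\rho_{bb'}^j .
\]
For $j\ge2$ the inner sum is at most $\sum_{b,b'}\rho_{bb'}^2=\kappa B$.

For $j=1$, let $r$ be the remainder of $B$ modulo $K$. A record appears exactly once in each complete round. Its total number of appearances is therefore a constant plus a Bernoulli$(r/K)$ variable. It follows that $\sum_{b,b'}\rho_{bb'}=r(K-r)/(K-1)\le B\le\kappa B$.

Hence $\var(\hat\theta_B)\le\kappa v/B$ for every schedule. This gives (\ref{eq:var}) under (C1), and also after averaging over the random schedule of Lemma 1. \qed

\scsubsection{Appendix C. Proof of Theorem 2}

For a bounded random variable $U$ and $p>0$, write $\la U\ra_p=p^{-1}\log Ee^{pU}$. This is nondecreasing in $p$, and $\la cU\ra_p=c\la U\ra_{cp}$ for $c>0$. H\"older's inequality reads
\begin{equation}\label{eq:holder}
\la U+U'\ra_r\le\la U\ra_p+\la U'\ra_q\qquad(1/r=1/p+1/q).
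\end{equation}
Hoeffding's lemma states that $\la U-EU\ra_p\le pc^2/8$ if $U$ lies in an interval of length $c$.

Let $\xi_t\in\{1,\ldots,K\}^N$ list the buckets of the $N$ records in round $t$. For a set $G$ of buckets, let $\xi_t^G$ be $\xi_t$ with every entry outside $G$ replaced by a symbol $*$. Thus $\xi_t^G$ describes the contents of the buckets in $G$. Call a function of $N$ arguments {\it $\ell$-stable} if changing one argument changes its value by at most $\ell$.

\begin{lemma}
Assume (C2).

(a) If the $F_t$ are $\ell$-stable, $\lambda e^\ell<1$ and $p=(1+\lambda e^\ell)/(1-\lambda e^\ell)$, then
\[
\Big\la\sum_tF_t(\xi_t)\Big\ra_1\le\sum_t\la F_t(\xi_t)\ra_p .
\]

(b) Let the $G_j$ be disjoint nonempty sets of at most $d$ buckets. If the $F_j$ are $\ell$-stable, $q\ge1$ and $q(1-de^{q\ell}/K)\ge1$, then
\[
\Big\la\sum_jF_j(\xi_t^{G_j})\Big\ra_1\le\sum_j\la F_j(\xi_t^{G_j})\ra_q .
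\]

(c) If $F$ is $1$-stable and $\delta=4\lambda^{2m}\le1$, then
\[
\big\la E\{F(\xi_{t+m})|\xi_t\}\big\ra_1\le\la F(\xi_{t+m})\ra_\delta .
\]
\end{lemma}

Steps 1 to 3 prove the lemma for $N=1$, and Step 4 extends it to all $N$.

\step{Step 1. Part (a) for one record.} Equip functions on $\{1,\ldots,K\}$ with the inner product $(\cdot,\cdot)$ of the uniform law. Put $a_t=e^{F_t}$, and shift $F_t$ so that $Ea_t^p=1$. Then $\min a_t\le1$, and so $\max a_t\le e^\ell$. Let $D_t=\mathrm{diag}(a_t)$ and $\Gamma=J+\lambda(I-J)$. As in Fan et al.\ (2021), we have $P_t=\Gamma^{1/2}C_t\Gamma^{1/2}$, where $C_t=J+(P_t-J)/\lambda$ has norm at most 1. Since $\Gamma^{1/2}1=1$,
\[
E\prod_ta_t(\xi_t)=(1,D_1P_1D_2\cdots P_{T-1}D_T1)\le\prod_t\|\Gamma^{1/2}D_t\Gamma^{1/2}\| .
\]
We must show that each factor is at most 1. Drop the index $t$. The claim is equivalent to $\Gamma\preceq D^{-1}$, that is, to $(1-\lambda)(Eg)^2\le E\{(a^{-1}-\lambda)g^2\}$ for all $g$. By the Cauchy--Schwarz inequality, it suffices that $E\{(1-\lambda)a/(1-\lambda a)\}\le1$. This follows by taking expectations in
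\begin{equation}\label{eq:point}
\frac{(1-\lambda)a}{1-\lambda a}-1\le\frac{a^p-1}{p(1-\lambda)},\qquad0<a\le e^\ell .
\end{equation}
Both sides of (\ref{eq:point}) vanish at $a=1$. The derivative of the right side divided by that of the left side is $a^{p-1}(1-\lambda a)^2/(1-\lambda)^2$. This ratio equals 1 at $a=1$. It is nondecreasing on $(0,e^\ell]$, because $p-1\ge2\lambda a/(1-\lambda a)$ there. This proves (\ref{eq:point}).

\step{Step 2. Part (b) for one record.} Shift $F_j$ so that $F_j(*)=0$. Let $\pi_j=|G_j|/K$, and let $e^{y_j}$ be the average of $e^{F_j}$ over $G_j$. Then $y_j\le\ell$. The record lies in at most one $G_j$, so the left side of (b) is
\[
\log\Big\{1+\sum_j\pi_j(e^{y_j}-1)\Big\}\le\sum_j\pi_j(e^{y_j}-1).
\]
Put $\phi_j(y)=\log\{1+\pi_j(e^{qy}-1)\}$. Jensen's inequality gives $\la F_j\ra_q\ge\phi_j(y_j)/q$. It thus suffices to show that $\pi_j(e^y-1)\le\phi_j(y)/q$ for $y\le\ell$.

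Both sides vanish at $y=0$. The derivative of the right side divided by that of the left side is $\exp\{(q-1)y-\phi_j(y)\}$, which equals 1 at $y=0$. It is nondecreasing for $y\le\ell$, because $\phi_j'(y)\le\phi_j'(\ell)\le q\pi_je^{q\ell}\le q-1$. The inequality follows.

\step{Step 3. Part (c) for one record.} Shift $F$ to have mean zero, so that $|F|\le1$. The function $g=P_t\cdots P_{t+m-1}F$ satisfies $Eg=0$, $|g|\le1$ and $Eg^2\le\lambda^{2m}EF^2$. We use $1+x+x^2/3\le e^x\le1+x+x^2$ for $|x|\le1$, and $\log(1+y)\ge3y/4$ for $0\le y\le1/3$. They give
\[
\la g\ra_1\le\lambda^{2m}EF^2=\delta EF^2/4\le\la F\ra_\delta .
\]

\step{Step 4. Induction on $N$.} Let $E_N$ integrate over the path of record $N$, and put $\mathcal L_pF=p^{-1}\log E_Ne^{pF}$. If $F$ is $\ell$-stable, then $\mathcal L_pF$ is an $\ell$-stable function of $N-1$ arguments, and $\la\mathcal L_pF\ra_p=\la F\ra_p$. With the other records fixed, Step 1 gives
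\[
\log E_N\exp\Big(\sum_tF_t\Big)\le\sum_t\mathcal L_pF_t .
\]
The induction hypothesis, applied to the functions $\mathcal L_pF_t$, proves (a). Part (b) follows from Step 2 in the same way.

For (c), let $\mathcal T_i$ be the $m$-step transition operator acting on argument $i$, and let $\mathcal T'=\mathcal T_1\cdots\mathcal T_{N-1}$. The conditional expectation in (c) is $\mathcal T_N\mathcal T'F$. Since $\mathcal T'F$ is 1-stable, Step 3 gives the first inequality in
\[
\log E_N\exp(\mathcal T_N\mathcal T'F)\le\mathcal L_\delta\mathcal T'F\le\mathcal T'\mathcal L_\delta F .
\]
The second is Jensen's inequality for the convex map $\mathcal L_\delta$. Applying the induction hypothesis to $\mathcal L_\delta F$ finishes the proof of Lemma 2.

\step{Step 5. Proof of the theorem.} Let $F_t$ be the sum of the $f_b(S_b)$ in round $t$. Moving one record alters two buckets, so $F_t$ is $2\ell$-stable. Let $p_1$ be the right side of (\ref{eq:p}). Part (a) gives $\la\sum_tF_t\ra_1\le\sum_t\la F_t\ra_{p_1}$. Now apply part (b) to the functions $p_1f_b$, with $d=1$ and $q=p/p_1$. Its condition is exactly (\ref{eq:p}). It bounds $\la F_t\ra_{p_1}$ by the sum of $\la f_b(S_b)\ra_p$ over round $t$, and Theorem 2 follows. \qed

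\scsubsection{Appendix D. Proof of Theorem 3}

We approximate the sum by a martingale, in the manner of Gordin (1969), and control the errors on the exponential scale by Lemma 2.

Fix $a\in(1,2)$ and an integer $m$ with $4\lambda^{2m}\le1$. Both are chosen at the end. Below, $K$ is large and $|z|$ is small. These thresholds and the constants $C$ depend only on $(s,\lambda,a,m)$. Start the chain from the uniform law in round $1-m$, with $P_t=P_1$ for $t\le0$. This does not change the law of $S_1,\ldots,S_B$. Put $p_0=(1+\sqrt\lambda)/(1-\sqrt\lambda)$. Then Lemma 2(a) holds with $p=p_0$ and $\ell=\frac12\log(1/\lambda)$.

\step{Step 1. Sums of local terms.} Let $Y$ be a sum of $k$ terms, each bounded by 1 in absolute value. Suppose that each term is a function of the contents of at most $d$ buckets of one round, and that each bucket enters at most $d$ terms. Here $d$ is a constant depending only on $(s,m)$. We claim that
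\begin{equation}\label{eq:local}
\log Ee^{z(Y-EY)}\le p_0d^2z^2k .
\end{equation}
Each term shares a bucket with at most $d(d-1)$ others. The terms of a round can therefore be divided into $d^2$ classes, within which they use disjoint sets of buckets. The sum over a round is $4d$-stable. Apply Lemma 2(a) across rounds, then (\ref{eq:holder}) across classes, and then Lemma 2(b) with $q=2$ within each class. This bounds the left side of (\ref{eq:local}) by the sum of $\la z(U-EU)\ra_{2p_0d^2}$ over the terms $U$. Hoeffding's lemma gives (\ref{eq:local}).

\step{Step 2. The martingale and the remainder.} Let $H_t$ be the sum of $h(S_b)-\theta_N$ over the subsamples of round $t$, with $H_t=0$ unless $1\le t\le T$. Put $W=\sum_tH_t=B(\hat\theta_B-\theta_N)$. By telescoping, $W=\sum_{u=1-m}^{T-1}\Delta_u+R$, where
\[
\Delta_u=\sum_{t=u+1}^{u+m}\big\{E(H_t|\xi_{u+1})-E(H_t|\xi_u)\big\},\qquad R=\sum_{t=1}^TE(H_t|\xi_{t-m}).
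\]
By the Markov property, the $\Delta_u$ are martingale differences. Both $H_t$ and $E(H_t|\xi_{t-m})$ are 2-stable. Apply parts (a), (c) and (b) of Lemma 2 in this order, with $\delta=4\lambda^{2m}$ and $q=2$, and then Hoeffding's lemma. We obtain
\begin{align}
\log Ee^{zR}&\le\sum_t\la zE(H_t|\xi_{t-m})\ra_{p_0}\le\sum_t\la zH_t\ra_{p_0\delta}\nonumber\\
&\le\sum_b\big\la z\{h(S_b)-\theta_N\}\big\ra_{2p_0\delta}\le p_0\lambda^{2m}z^2B .\label{eq:rem}
\end{align}

\step{Step 3. The martingale differences.} Let $b$ range over the subsamples of rounds $u+1,\ldots,u+m$, and let $k_u$ be their number. Then $\sum_uk_u=mB$. Write $\Delta_u=\sum_b\Delta_{ub}$, where
\[
\Delta_{ub}=E\{h(S_b)|\xi_{u+1}\}-E\{h(S_b)|\xi_u\},\qquad|\Delta_{ub}|\le1 .
\]
Let $G_b$ be the set of buckets of round $u$ from which a record can reach $S_b$. Then $|G_b|\le s^m$, and each bucket lies in at most $s+\cdots+s^m\le2s^m$ of these sets. The variable $\Delta_{ub}$ depends only on the contents of the buckets in $G_b$ and on how they are split. Given $\xi_u$, different buckets are split independently. Join $b$ and $b'$ when $G_b\cap G_{b'}\ne\emptyset$. Given $\xi_u$, this is a dependency graph, meaning that disjoint families with no edge between them are independent. Its degrees are less than $D=2s^{2m}$.

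We use the following result of F\'eray et al.\ (2016, Chapter 9). If $k$ variables bounded by 1 in absolute value have a dependency graph with degrees less than $D$, then the $r$th cumulant of their sum is at most $k(2D)^{r-1}r^{r-2}$ in absolute value. Since $r^{r-2}\le e^rr!$, the cumulant series converges for $|z|<1/(2eD)$. Hence, with $V_u=\var(\Delta_u|\xi_u)$,
\begin{equation}\label{eq:cum}
\big|\log E(e^{z\Delta_u}|\xi_u)-z^2V_u/2\big|\le C|z|^3k_u .
\end{equation}
Now $V_u$ is the sum of $\cov(\Delta_{ub},\Delta_{ub'}|\xi_u)$ over the at most $Dk_u$ ordered pairs with $G_b\cap G_{b'}\ne\emptyset$. Each covariance is bounded by 1 and depends only on the contents of $G_b\cup G_{b'}$. Step 1 therefore applies to $V=\sum_uV_u$ with $d=4s^mD$, and gives
\begin{equation}\label{eq:V}
\log Ee^{z(V-EV)}\le Cz^2B .
\end{equation}

\step{Step 4. Conclusion.} Put $\tau=EV/(2B)$ and $Y_z=zR+z^2(V-EV)/2$. By successive conditioning,
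\[
E\exp\sum_u\big\{z\Delta_u-\log E(e^{z\Delta_u}|\xi_u)\big\}=1 .
\]
Together with (\ref{eq:cum}), this gives $|\la zW-Y_z\ra_1-\tau z^2B|\le C|z|^3B$. Let $a'=a/(a-1)$. By (\ref{eq:holder}), (\ref{eq:rem}) and (\ref{eq:V}),
\[
\la\pm Y_z\ra_{a'}\le2a'p_0\lambda^{2m}z^2B+Cz^4B .
\]
Two further uses of (\ref{eq:holder}), and the fact that $1/(a-1)\le a'$, give
\[
\la zW\ra_{1/a}-\la Y_z\ra_{a'}\le\la zW-Y_z\ra_1\le\la zW\ra_a+\la-Y_z\ra_{a'} .
\]
Put $\eta=3a'p_0\lambda^{2m}$. Replace $z$ by $az$ in the first inequality and by $z/a$ in the second. For small $z\ne0$ we obtain
\begin{equation}\label{eq:interval}
\frac{\tau-\eta}a\le\frac{\log Ee^{zW}}{z^2B}\le a(\tau+\eta).
\end{equation}
Letting $z\to0$ shows that $\var(W)/(2B)$ lies in the same interval. By (\ref{eq:local}) with $d=1$, the middle term is at most $p_0$, so $\tau\le ap_0+\eta$. The interval in (\ref{eq:interval}) thus has length at most $(a^2-1)p_0+6\eta$. Choose $a$ close to 1, and then $m$ large, so that this length is at most $\epsilon/2$. This proves (\ref{eq:mgf}).

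Under (C1), Theorem 1 and (\ref{eq:mgf}) give $\log Ee^{zW}\le z^2B(\kappa_sv+\epsilon)/2$. Markov's inequality with $z=\pm x/(\kappa_sv+\epsilon)$ gives (\ref{eq:tail}). \qed

\scsubsection{Appendix E. Proof of Theorem 4}

Normalize $h$ so that $\theta_N=0$ and $v=1$, and put $Z=B^{1/2}\hat\theta_B$. For $c>0$ let $h_c$ be $h$ clipped to $[-c,c]$, and put $Z_c=B^{-1/2}\sum_b\{h_c(S_b)-Eh_c\}$. Since $E(h-h_c)^2\le\gamma/c^2$, Theorem 1 gives
\[
E(Z-Z_c)^2\le\kappa_s\gamma/c^2,\qquad\var(Z)\le\kappa_s,\qquad\var(Z_c)\le\kappa_s .
\]
Apply (\ref{eq:mgf}) to $(h_c+c)/(2c)$ with $z=2cy/\sqrt B$. Since $\epsilon$ is arbitrary, $\log Ee^{yZ_c}-y^2\var(Z_c)/2\to0$ for each real $y$. Hence $Z_c$ has a normal limit along every subsequence on which its variance converges. It follows that $Ee^{iyZ_c}-e^{-y^2\var(Z_c)/2}\to0$. Letting $c\to\infty$ gives the same statement for $Z$, which proves the first claim.

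Theorem 1 applied to $h^2$ shows that $B^{-1}\sum_bh^2(S_b)$ has mean 1 and variance at most $\kappa_s\gamma/B$. Also $\hat\theta_B\to_p0$. Hence $B\,\widehat{\mathrm{SE}}^2\to_p\kappa_s$. Every subsequence has a further subsequence along which $Z\to_dN(0,\omega^2)$ for some $\omega^2\le\kappa_s$. The coverage claim follows from Slutsky's lemma. \qed

\scsubsection{Appendix F. Proof of Theorem 5}

\step{Step 1. Reduction to pair counts.} For $i\ne j$, let $w_{ij}$ be the number of subsamples that contain both $i$ and $j$. Put $Q=\sum_{i\ne j}w_{ij}^2$ and $q=E(Q)/(Bn^2)$. Let $\pi=P(i,j\in S_b)$. Under either law, $\pi\le K^{-2}$ and $N(N-1)\pi\le n^2$. The products $X_iX_j$ with $i<j$ are orthonormal and independent of the sampler. Since $Ew_{ij}=B\pi$,
\begin{equation}\label{eq:ratio}
\mathcal R=\frac{\sum_{i\ne j}E(w_{ij}-B\pi)^2}{BN(N-1)\pi(1-\pi)}\ge\frac{E(Q)}{BN(N-1)\pi}-B\pi\ge q-\frac B{K^2}.
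\end{equation}

\step{Step 2. Part (a).} Each record of $S_b$ was read from some run. If that run lies in the segment written at step $b'$, then the record belongs to $S_{b'}$, and we may trace it further back. Trace each record through $k$ runs, stopping earlier if the prepared file is reached. Group the records of $S_b$ by the resulting sequence of runs. There are at most $s^k$ groups. By the Cauchy--Schwarz inequality, at least $|S_b|^2s^{-k}-|S_b|$ ordered pairs $i\ne j$ lie in a common group.

Let $n^*=\max_b|S_b|$. Let $\mathcal P$ be the set of ordered pairs of distinct records that have copies fewer than $n^*$ lines apart in the prepared file. Then $|\mathcal P|\le2Ln^*$. If the last run of a group lies in the prepared file, all its pairs belong to $\mathcal P$. For each $k$, such groups account for at most $F=\sum_{(i,j)\in\mathcal P}w_{ij}$ triples $(b,i,j)$.

Every other group ends in a segment written at some step $b'<b$, and is contained in $S_b\cap S_{b'}$. For fixed $(b,i,j)$, different values of $k$ give different $b'$. Now $Q$ counts the quadruples $(b,b',i,j)$ with distinct $i,j\in S_b\cap S_{b'}$. Hence, for every $m$,
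\begin{equation}\label{eq:Q}
Q\ge\sum_b\big(|S_b|^2-|S_b|\big)+2\sum_{k=1}^m\Big\{\sum_b\big(|S_b|^2s^{-k}-|S_b|\big)-F\Big\}.
\end{equation}
Under either law $Ee^{|S_b|}\le e^{2n}$, so $En^*\le2n+\log B\le3n$. Since $F^2\le|\mathcal P|Q$, we have $EF\le\{6LnE(Q)\}^{1/2}$. Taking expectations in (\ref{eq:Q}) gives
\[
q+2m\Big(\frac{6Lq}{nB}\Big)^{1/2}\ge1+2\sum_{k=1}^ms^{-k}-\frac{2m+1}n .
\]
Because $L=o(nB)$ and $n\to\infty$, it follows that $\liminf q\ge1+2\sum_{k=1}^ms^{-k}$. The right side tends to $\kappa_s$ as $m\to\infty$. Part (a) follows from (\ref{eq:ratio}) and $B=o(K^2)$.

\step{Step 3. Part (b).} Cut the prepared file into consecutive cells of $\lceil n/s\rceil$ lines, the last possibly shorter. Redefine $\mathcal P$ as the set of ordered pairs of distinct records that have copies in a common cell, and define $F$ as before. Then $|\mathcal P|\le Ln/s$.

A run of length $l$ meets at most $sl/n+2$ cells. The runs of $S_b$ therefore meet at most $s|S_b|/n+2s$ cells. Hence $S_b$ contains at least
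\[
\frac{|S_b|^2}{s|S_b|/n+2s}-|S_b|
\]
pairs of $\mathcal P$. This is a convex function of $|S_b|$, so its mean is at least $n^2/(3s)-n\ge n^2/(6s)$. Thus $EF\ge Bn^2/(6s)$. From $F^2\le|\mathcal P|Q$ we get $q\ge nB/(36sL)$. Finally, $72sL\le NK$ implies $B/K^2\le nB/(72sL)$, and (\ref{eq:ratio}) gives part (b). \qed

\begin{center}{\bf\large REFERENCES}\end{center}
\begin{description}
\item Ahlswede, R. and G\'acs, P. (1976), ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' {\it The Annals of Probability}, 4, 925--939.
\item Blom, G. (1976), ``Some properties of incomplete U-statistics,'' {\it Biometrika}, 63, 573--580.
\item Bobkov, S. and Ledoux, M. (1997), ``Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution,'' {\it Probability Theory and Related Fields}, 107, 383--400.
\item Bordenave, C. (2020), ``A new proof of Friedman's second eigenvalue theorem and its extension to random lifts,'' {\it Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 53, 1393--1439.
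\item B\"uhlmann, P. and Yu, B. (2002), ``Analyzing bagging,'' {\it The Annals of Statistics}, 30, 927--961.
\item Fan, J., Jiang, B., and Sun, Q. (2021), ``Hoeffding's inequality for general Markov chains and its applications to statistical learning,'' {\it Journal of Machine Learning Research}, 22(139), 1--35.
\item F\'eray, V., M\'eliot, P.-L., and Nikeghbali, A. (2016), {\it Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}, Springer.
\item Friedman, J. (2008), ``A proof of Alon's second eigenvalue conjecture and related problems,'' {\it Memoirs of the American Mathematical Society}, 195(910).
\item Gordin, M. I. (1969), ``The central limit theorem for stationary processes,'' {\it Soviet Mathematics Doklady}, 10, 1174--1176.
\item Hu, X., Qiao, M., and Tao, Y. (2014), ``Independent range sampling,'' {\it Proceedings of the ACM Symposium on Principles of Database Systems}.
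\item Kleiner, A., Talwalkar, A., Sarkar, P., and Jordan, M. I. (2014), ``A scalable bootstrap for massive data,'' {\it Journal of the Royal Statistical Society, Series B}, 76, 795--816.
\item Le\'on, C. A. and Perron, F. (2004), ``Optimal Hoeffding bounds for discrete reversible Markov chains,'' {\it The Annals of Applied Probability}, 14, 958--970.
\item Livne, E., Kaplun, G., Malach, E., and Shalev-Shwartz, S. (2023), ``Corgi$^2$: a hybrid offline-online approach to storage-aware data shuffling for SGD,'' arXiv:2309.01640.
\item Meinshausen, N. and B\"uhlmann, P. (2010), ``Stability selection,'' {\it Journal of the Royal Statistical Society, Series B}, 72, 417--473.
\item Meketon, M. S. and Schmeiser, B. (1984), ``Overlapping batch means: something for nothing?'' {\it Proceedings of the Winter Simulation Conference}.
\item Pan, R., Zhu, Y., Guo, B., Zhu, X., and Wang, H. (2021), ``A sequential addressing subsampling method for massive data analysis under memory constraint,'' arXiv:2110.00936.
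\item Politis, D. N. (2021), ``Scalable subsampling: computation, aggregation and inference,'' arXiv:2112.06434.
\item Politis, D. N. and Romano, J. P. (1994), ``Large sample confidence regions based on subsamples under minimal assumptions,'' {\it The Annals of Statistics}, 22, 2031--2050.
\item Rao, C. R. (1961), ``Generation of random permutations of given number of elements using random sampling numbers,'' {\it Sankhy\=a, Series A}, 23, 305--307.
\item Sandelius, M. (1962), ``A simple randomization procedure,'' {\it Journal of the Royal Statistical Society, Series B}, 24, 472--481.
\item Vogel, R., Bellet, A., Cl\'emen\c{c}on, S., Jelassi, O., and Papa, G. (2019), ``Trade-offs in large-scale distributed tuplewise estimation and learning,'' arXiv:1906.09234.
\end{description}

\end{document}
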